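\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\DontPrintSemicolon

\newcommand{\BO}[1]{O\left(#1\right)}
\newcommand{\opt}{\ell_k^*}

\begin{document}
\pagestyle{plain}
\sloppy

\title{A sharp threshold for streaming robust max-min diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Robust max-min diversification asks for $k$ points of an $n$-point metric dataset that are as far apart as possible and avoid the $z$ outliers, namely the points farthest from their nearest neighbors. Pietracaprina, Pucci and Zanon recently gave a one-pass $(2+\varepsilon)$-approximation with memory $O((k+z)(c/\varepsilon)^D)$ in doubling dimension $D$. They assume that the nearest-neighbor distances of outliers and inliers are separated by $g$ times the optimum, with $g=\Omega(\varepsilon)$. We determine how the memory depends on the approximation ratio, the gap $g$ and the dimension. In \emph{every} metric space, ratio $(1+\varepsilon)\max\{2,1/g\}$ is attainable deterministically in one pass with memory $O(z+(k/\varepsilon)\log(2/\varepsilon))$. The constant $\max\{2,1/g\}$ is optimal: any smaller ratio $\rho$ needs $\Omega(n)$ bits, even with randomization and unlimited time. For such a ratio, in doubling dimension $D$, we show that $O(z+k(64\Phi)^D)$ words suffice and $\Omega(z+k\Phi^D)$ bits are necessary, where $\Phi=\max\{1/(\rho g),1/(\rho-1)\}$. These upper bounds come from a single algorithm, which does not know $D$ and whose worst-case update time is linear in its memory bound. When there is no gap, no constant ratio is possible in one pass with sublinear memory, while two passes give ratio $2+\varepsilon$.
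\end{abstract}

\section{Introduction}\label{sec-intro}

In the \emph{max-min diversification} problem, the input is a set $X$ of $n$ points of a metric space, and one looks for $k$ of them whose closest pair is as distant as possible. The problem models the selection of a few dissimilar representatives from a large collection. The farthest-first traversal of \cite{Gonzalez85}, called GMM, approximates it within a factor $2$, and a better factor is NP-hard to achieve \cite{Ravi94}.

The objective rewards isolated points, which are often noise. Amagata \cite{Amagata23} therefore introduced a \emph{robust} version, where the $z$ points with the largest nearest-neighbor distances are declared \emph{outliers}, and a solution may only use the other points, the \emph{inliers}. Let $\opt$ be the optimal value of this version. The known algorithms work under a \emph{separation assumption}: nearest-neighbor distances are at least $\alpha\opt$ for outliers and at most $\beta\opt$ for inliers, where $\alpha>1$ and $\alpha\ge\beta>0$. We call $g=\alpha-\beta$ the \emph{gap}.

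We study the robust problem when $X$ is a stream too long to be stored. The difficulty specific to this setting is that the only witness that a point is an inlier may have been discarded before that point arrives. So far, this has been handled by storing a very fine cover of the whole stream, whose size is exponential in the doubling dimension. We show when this cost can be avoided, and how large it must be when it cannot.

\subsection{Previous work}

Without outliers, Ceccarello et al.\ \cite{CeccarelloVLDB17} obtain a one-pass $(2+\varepsilon)$-approximation with memory $k\cdot O(1/\varepsilon)^D$ in doubling dimension $D$. In general metrics, the same ratio is obtained by greedy selection with a geometric sequence of thresholds \cite{Addanki22,Wang22}, with memory $O((k/\varepsilon)\log\Delta)$ for aspect ratio $\Delta$.

For the related $k$-center problem, McCutchen and Khuller \cite{McCutchenK08} and Guha \cite{Guha09} achieve ratio $2+\varepsilon$ with memory $O((k/\varepsilon)\log(1/\varepsilon))$. For $k$-center with $z$ outliers, de Berg, Biabani and Monemizadeh \cite{deBerg23} improve the streaming coresets of \cite{CeccarelloPP19} to size $O(k/\varepsilon^D+z)$, for constant and known $D$, and prove this optimal among deterministic algorithms that maintain a coreset. In that problem the algorithm chooses which points to ignore, whereas in ours the outliers are prescribed.

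Amagata \cite{Amagata23} treats the case $\beta=\alpha$. His algorithms include a $2$-approximation, but they need offline access to $X$. The closest work to ours, and the only one-pass result we know, is by Pietracaprina, Pucci and Zanon \cite{PPZ26}. Let $\varepsilon'=\varepsilon/(1+\varepsilon)$ and assume $g>\varepsilon'/2$. Their main theorem \cite[Theorem 4]{PPZ26} turns a sequential $\lambda$-approximation into a one-pass $\lambda(1+\varepsilon)$-approximation, through a coreset of size $O(M_0)$, where $M_0=(k+z)(32(2+\delta)/\varepsilon')^D$ and $\delta\in(0,1)$ is a tuning parameter. This result leaves three issues open.
\begin{itemize}
\item The memory bound grows as $\varepsilon^{-D}$ however large the gap is, and it is vacuous in high dimension.
\item The exponential factor also multiplies $z$, and the worst-case update time is quadratic in $M_0$.
\item No lower bound is known. In particular, it is not known whether the gap, which \cite{Amagata23} does not need, is necessary.
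\end{itemize}

\subsection{Our contribution}

We resolve these three issues. For a target ratio $\rho>1$, the memory turns out to be governed by the single quantity
\begin{equation}\label{eq-phi}
\Phi=\max\left\{\frac{1}{\rho g},\ \frac{1}{\rho-1}\right\},
\end{equation}
which is below $1$ exactly when $\rho>\max\{2,1/g\}$. Our algorithms are deterministic. Our lower bounds apply to arbitrary randomized algorithms, for all $k\ge3$, $z\ge1$ and all admissible $\alpha$ and $\beta$.

\begin{itemize}
\item \emph{General metrics.} Ratio $(1+\varepsilon)\max\{2,1/g\}$ is attainable in one pass with $O(z+(k/\varepsilon)\log(2/\varepsilon))$ words. Any ratio below $\max\{2,1/g\}$ requires $\Omega(n)$ bits, and any finite ratio requires $\Omega(k+z)$ bits.
\item \emph{Doubling metrics.} When $\Phi>1$, ratio $\rho$ is attainable with $O(z+k(64\Phi)^D)$ words, and requires $\Omega(z+k\max\{2,\Phi\}^D)$ bits for every integer $D\ge6$.
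\item \emph{Ratio $2+\varepsilon$ in polynomial time.} For every $g>0$, the ratio of \cite{PPZ26} is attainable with memory and worst-case update time
\[
\BO{z+\frac k\varepsilon\log\frac2\varepsilon+k\left(\frac{16}{g}\right)^D},
\]
and the last term disappears if $g\ge1/2$. Thus neither $\varepsilon$ nor $z$ occurs in the exponential term.
\item \emph{No gap.} If $\beta=\alpha$, every constant ratio requires $\Omega(n)$ bits in one pass, even in constant doubling dimension. Two passes give ratio $2+\varepsilon$ in every metric with $O(z+(k/\varepsilon)\log(2/\varepsilon))$ words.
\end{itemize}
For $\Phi>1$, the upper and lower bounds agree up to the word length and a factor $2^{O(D)}$. We do not settle the boundary case $\Phi=1$ in general metrics.

The algorithm rests on two ideas. First, a buffer of $k+z$ points can retain all the outliers while releasing the rest of the stream, except for $k-1$ points, as \emph{certified} inliers. Second, the outliers need not always be identified. At the end, a simple test either separates them from the $k-1$ inliers left in the buffer, or proves that a good solution has already been found among the released points.

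The other ingredients are adapted from earlier work. Ranking stored points by their distance to the other stored points is the way outliers are recognized in \cite{PPZ26}. Our summary of the released points combines the staggered scales of \cite{McCutchenK08,Guha09} with the invariants of cover trees \cite{Beygelzimer06}, which have been applied to diversification before (see, e.g., \cite{Pellizzoni23}). The factor $2$ comes from the usual pigeonhole argument \cite{Ravi94,Addanki22,Wang22}. Our lower bounds use the standard device of a late point that singles out an early one (see, e.g., \cite{Halldorsson25}); what is new in them is the dependence on $g$ and its interplay with $\rho$, $k$ and $D$.

\medskip
\noindent
\textbf{Organization of the paper.} Section~\ref{sec-prelim} fixes the model and the basic tools. Section~\ref{sec-filter} describes the buffer and the final test, Section~\ref{sec-streaming} gives the streaming algorithm, and Section~\ref{sec-lower} proves the lower bounds.

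\section{Preliminaries}\label{sec-prelim}

We write $d(\cdot,\cdot)$ for the metric and $d(x,Y)=\min_{y\in Y}d(x,y)$. A set $T$ \emph{covers $Y$ with radius $r$} if $d(y,T)\le r$ for all $y\in Y$. Logarithms are in base $2$ unless stated otherwise, and the algorithms break ties arbitrarily.

\subsection{Problem definition}

Let $k\ge2$ and $z\ge0$, and let $X$ consist of $n\ge k+z$ distinct points. For $x\in X$, let $\nu(x)=d(x,X\setminus\{x\})$. The set $X_{out}$ of outliers consists of the $z$ points with largest $\nu$, and $X_{in}=X\setminus X_{out}$. For this to be well defined, we assume that no outlier ties with an inlier. The \emph{diversity} $div(S)$ is the smallest distance between two distinct points of $S$, and
\[
\opt=\max\{div(S) : S\subseteq X_{in},\ |S|=k\}>0 .
\]
A \emph{$\rho$-approximate solution} is a set of exactly $k$ inliers with diversity at least $\opt/\rho$.

\begin{definition}[\cite{Amagata23,PPZ26}]
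Let $\alpha>1$ and $0<\beta\le\alpha$. An instance is \emph{$(\alpha,\beta)$-separated} if $\nu(x)\ge\alpha\opt$ for all $x\in X_{out}$ and $\nu(x)\le\beta\opt$ for all $x\in X_{in}$. We set $g=\alpha-\beta$.
\end{definition}
All instances in this paper are $(\alpha,\beta)$-separated.

\subsection{Streaming model}

The points arrive in arbitrary order, and the solution is output after the last one. In the upper bounds, a point or a number takes one word. Evaluating a distance, performing an arithmetic operation, and rounding a number to a geometric progression take constant time.

In the lower bounds, the points come from a finite metric space known to the algorithm, memory is counted in bits, and computation is free. A randomized algorithm must succeed with probability at least $2/3$ on each separated instance. We reduce from \textsc{Index}, where Alice holds $\sigma\in\{0,1\}^L$, Bob holds $j\in\{1,\dots,L\}$, and Bob must output $\sigma_j$ after one message from Alice. Success probability $2/3$ requires a message of $\Omega(L)$ bits, even with shared randomness \cite{Kremer99}.

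\subsection{Doubling dimension}

A metric space has doubling dimension at most $D$ if each of its balls is contained in the union of at most $2^D$ balls of half the radius \cite{Gupta03}. In the upper bounds, $D$ may be the doubling dimension of any subspace containing $X_{in}$, and it is used only in the analysis.

\subsection{Labeled nets}

We use a simplified cover tree \cite{Beygelzimer06}, which can be coarsened in linear time. A \emph{labeled net} with base $b>1$ and offset $\theta>0$ stores points $p$ with labels $h(p)\in G\cup\{\infty\}$, where $G=\{\theta b^j: j\in\mathbb Z\}$ is its \emph{grid}. It supports two operations.
\begin{itemize}
\item \textsc{Insert}$(x)$ stores $x$. The first point gets label $\infty$. For a later point $x$, the \emph{parent} of $x$ is the closest stored point $p$ among those with $d(x,p)\le h(p)$, and $h(x)$ is the largest element of $G$ strictly smaller than $d(x,p)$.
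\item \textsc{Prune}$(f)$ deletes all points with label at most $f$.
\end{itemize}
The first point is never deleted, so a parent always exists. Parents are not recorded, and labels never change. Each operation takes time linear in the number of stored points.

\begin{lemma}\label{lem-net}
Suppose that every insertion is followed by a call to \textsc{Prune}, with nondecreasing arguments. After the call \textsc{Prune}$(f)$:
\begin{enumerate}
\item any two stored points $x\neq y$ satisfy $d(x,y)>\min\{h(x),h(y)\}>f$, and the first inequality also holds before the call;
\item if $f>0$ and $t$ is the smallest element of $G$ above $f$, then the stored points cover all inserted points with radius $tb/(b-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $x$ was inserted after $y$, with parent $p$. Either $d(x,y)>h(y)$, or $y$ was a candidate parent and $d(x,y)\ge d(x,p)>h(x)$. This gives the first claim.

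By construction, $h(x)<d(x,p)\le b\,h(x)$ and $h(p)\ge d(x,p)$, so $h(p)\ge b\,h(x)$. Since the arguments of \textsc{Prune} do not decrease, the stored points are exactly the inserted points with label above $f$. Starting from a deleted point, follow parents until a stored point is reached. The deleted points on this path, in reverse order, have labels at most $t/b,t/b^2,\dots$ Hence the path has length at most $t+t/b+\dots= tb/(b-1)$.
\qed
\end{proof}

\section{Filtering the outliers}\label{sec-filter}

This section shows how to keep the outliers away from the data structure that computes the solution. We call that structure the \emph{summary}. For now, all that matters is that it receives points through a procedure \textsc{Feed} and stores some of them.

The filter keeps a buffer $B$, initially empty. Each $x\in B$ has a \emph{key} $u(x)$, the smallest distance from $x$ to another point that the filter has evaluated. When the buffer is full, the point with the smallest key is released (see Algorithm~\ref{alg-filter}).

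\medskip
\begin{algorithm}[H]
\caption{\textsc{Filter}$(x)$}\label{alg-filter}
$u(x)\gets$ distance from $x$ to the points stored in $B$ or in the summary ($\infty$ if there are none)\;
\lForEach{$y\in B$}{$u(y)\gets\min\{u(y),d(x,y)\}$}
$B\gets B\cup\{x\}$\;
\If{$|B|=k+z$}{
 remove from $B$ a point $y$ of minimum key\;
 \textsc{Feed}$(y)$\;
}
\end{algorithm}
\medskip

\begin{lemma}\label{lem-filter}
Only inliers are released. At the end of the stream, $B$ consists of $X_{out}$ and $k-1$ inliers. If at that time the points stored in the summary cover $X\setminus B$ with radius $r$, then
\begin{equation}\label{eq-keys}
\nu(x)\le u(x)\le\nu(x)+r\qquad\text{for all }x\in B.
\end{equation}
\end{lemma}
\begin{proof}
A finite key $u(x)$ is the distance from $x$ to another point of $X$, so $u(x)\ge\nu(x)$. Moreover, if $x\in B$ and $p\ne x$ is any point currently in memory, then $d(x,p)$ was taken into account when the later of the two arrived. Thus $u(x)\le d(x,p)$.

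When $|B|=k+z$, the buffer contains at least $k$ inliers, and two of them are within distance $\opt$. The released point $y$ therefore has $\nu(y)\le u(y)\le\opt<\alpha\opt$, so it is an inlier. Since the final buffer has $k+z-1$ points, the second claim follows.

Finally, let $x'$ be a nearest neighbor of $x\in B$. If $x'\in B$, then $u(x)\le d(x,x')=\nu(x)$. Otherwise the summary stores a point $p\notin B$ with $d(x',p)\le r$, and $u(x)\le d(x,p)\le\nu(x)+r$.
\qed
\end{proof}

By (\ref{eq-keys}), the keys identify the outliers whenever $r<g\opt$. The algorithm cannot check this condition, because it does not know $\opt$, and using a $2$-approximation of $\opt$ would lose a factor $2$ in the threshold. The next lemma avoids the loss by using the keys themselves as the unit of measure.

\begin{lemma}\label{lem-test}
Assume $g>0$ and (\ref{eq-keys}). Let $Z$ consist of the $z$ points of the final buffer with largest keys, and let $v$ be the smallest key in $Z$ ($v=\infty$ if $z=0$).
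\begin{enumerate}
\item If $r<(1-\beta/\alpha)v$, then $Z=X_{out}$.
\item Otherwise, $r\ge g\opt$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $z=0$ is trivial. Otherwise, the $z$ outliers lie in $B$ and have keys at least $\alpha\opt$, so $v\ge\alpha\opt$. If $Z\neq X_{out}$, then $Z$ contains an inlier $x$, and
\[
v\le u(x)\le\beta\opt+r\le(\beta/\alpha)v+r .
\]
This proves the first claim. For the second, $r\ge(1-\beta/\alpha)v\ge(\alpha-\beta)\opt$.
\qed
\end{proof}

\section{Streaming algorithm}\label{sec-streaming}

To exploit the second case of Lemma~\ref{lem-test}, we need a summary whose covering radius is large only when it holds $k$ distant points. The summary has two parameters, $\delta\in(0,1]$ and $\eta\in(0,1+\delta]$. Define
\[
M=\begin{cases}k&\text{if }\eta=1+\delta,\\ k(32/\eta)^D&\text{otherwise,}\end{cases}
\qquad\qquad K=\frac k\delta\log\frac2\delta+M .
\]
After being fed a nonempty set $Y$, the summary holds a value $\tau\ge0$ and sets $P,C,T\subseteq Y$ with the following properties.
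\begin{description}
\item[(P1)] If $|Y|<k$, then $\tau=0$. Otherwise, $|P|=k$ and $div(P)>\tau>0$.
\item[(P2)] $|C|\le k-1$, and $C$ covers $Y$ with radius $(1+\delta)\tau$.
\item[(P3)] $|T|\le M$, and $T$ covers $Y$ with radius $\eta\tau$.
\end{description}

Let $q=\sqrt{1+\delta}$, $m=\lceil\log_q(q/(q-1))\rceil$ and $b=q^m$. Then $m=O((1/\delta)\log(2/\delta))$, and $b\ge q/(q-1)$ gives $b/(b-1)\le q$. We keep $m$ labeled nets $N_0,\dots,N_{m-1}$, where $N_i$ has base $b$ and offset $q^i$, so that their grids partition the integer powers of $q$. The set $C$ is the net whose grid contains $q\tau$, or $N_0$ if $\tau=0$. If $\eta=1+\delta$, we simply let $T=C$. Otherwise, $T$ is one more labeled net, with base $2$ and offset $1$. Initially all sets are empty and $\tau=0$. Algorithm~\ref{alg-feed} gives the update.

\medskip
\begin{algorithm}[H]
\caption{\textsc{Feed}$(y)$}\label{alg-feed}
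\For{$0\le i<m$}{
 $N_i.\textsc{Insert}(y)$; \quad $t\gets$ minimum label in $N_i$\;
 \If{$|N_i|=k$ {\bf and} $t>\tau$}{$\tau\gets t$; \quad $P\gets$ a copy of the points of $N_i$\;}
}
\lFor{$0\le i<m$}{$N_i.\textsc{Prune}(\tau)$}
\If{$\eta<1+\delta$}{$T.\textsc{Insert}(y)$; \quad $T.\textsc{Prune}(\eta\tau/4)$\;}
\end{algorithm}
\medskip

\begin{lemma}\label{lem-summary}
Properties P1, P2 and P3 hold after every call to \textsc{Feed}. The summary takes $O(K)$ words, and each call takes $O(K)$ time.
\end{lemma}
\begin{proof}
The value $\tau$ never decreases, so Lemma~\ref{lem-net} applies to all nets. By induction, each $N_i$ has at most $k-1$ points after each call: if an insertion brings it to $k$ points, then its minimum label is at most the new $\tau$, and some point is pruned.

While $|Y|<k$, we have $\tau=0$ and nothing is pruned, so $C=T=Y$ and the properties hold. At the $k$-th call every $N_i$ reaches $k\ge2$ points, and from then on $\tau$ is an integer power of $q$. Whenever $\tau$ and $P$ are set, all labels in $P$ are at least $\tau$, so Lemma~\ref{lem-net}(1) gives P1. In the grid of $C$, the smallest value above $\tau$ is $q\tau$. By Lemma~\ref{lem-net}(2), $C$ covers $Y$ with radius $q\tau b/(b-1)\le q^2\tau=(1+\delta)\tau$. This gives P2, and also P3 if $\eta=1+\delta$.

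Now let $\eta<1+\delta$. The smallest power of $2$ above $\eta\tau/4$ is at most $\eta\tau/2$, so $T$ covers $Y$ with radius $\eta\tau$. By P2, $Y$ lies in $k-1$ balls of radius $2\tau$. Halving the radii $\lceil\log(16/\eta)\rceil$ times, we cover $Y$ with at most $(k-1)(32/\eta)^D$ balls of radius at most $\eta\tau/8$. The points of $T$ are more than $\eta\tau/4$ apart, so each of these balls contains at most one of them. This gives P3.

During a call, each $N_i$ has at most $k$ points and $T$ has at most $M+1$. The space and time bounds follow.
\qed
\end{proof}

Algorithm~\ref{alg-main} puts the pieces together. Here ${\cal A}$ is a sequential $\lambda$-approximation algorithm for max-min diversification without outliers, which uses time $t_{\cal A}(N)$ and space $s_{\cal A}(N)$ on at most $N$ points.

\medskip
\begin{algorithm}[H]
\caption{\textsc{RobustStreaming}$(X,k,z,\delta,\eta,\beta/\alpha,{\cal A})$}\label{alg-main}
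\lForEach{point $x$ of the stream}{\textsc{Filter}$(x)$}
$Z\gets$ the $z$ points of $B$ with largest keys; \quad $v\gets\min_{x\in Z}u(x)$\;
\If{$\eta\tau\ge(1-\beta/\alpha)v$}{\Return{$P$}\label{line-early}\;}
\lForEach{$y\in B\setminus Z$}{\textsc{Feed}$(y)$}
\Return{the more diverse of $P$ and ${\cal A}(T\cup P,k)$}\;
\end{algorithm}
\medskip

We can now state our main algorithmic result.

\begin{theorem}\label{thm-main}
Let $X$ be an $(\alpha,\beta)$-separated instance with $g>0$, and let $\delta\in(0,1]$ and $\eta\in(0,1+\delta]$. Algorithm~\ref{alg-main} makes one pass and returns $k$ inliers, with approximation ratio at most
\[
\max\left\{\frac\eta g,\ \min\{2(1+\delta),\ \lambda+2\eta\}\right\}.
\]
It uses
\begin{itemize}
\item working memory $O(z+K)$ during the pass;
\item worst-case update time $O(z+K)$;
\item time $O(z+kK+t_{\cal A}(2M))$ and space $O(z+K+s_{\cal A}(2M))$ after the pass.
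\end{itemize}
If $\eta\le g$, then Line~\ref{line-early} is never reached, so the test and the input $\beta/\alpha$ can be omitted.
\end{theorem}
\begin{proof}
At the end of the pass, the summary has been fed exactly $X\setminus B$, which consists of inliers by Lemma~\ref{lem-filter}. By P3, inequality (\ref{eq-keys}) holds with $r=\eta\tau$.

Suppose that Line~\ref{line-early} is reached. Lemma~\ref{lem-test} gives $\eta\tau\ge g\opt>0$. By P1, $P$ is then a set of $k$ inliers and
\[
\opt\ge div(P)>\tau\ge(g/\eta)\opt .
\]
So the ratio is at most $\eta/g$, and this case can occur only if $\eta>g$.

Otherwise $Z=X_{out}$ by Lemma~\ref{lem-test}, and after the remaining calls the summary has been fed exactly $X_{in}$. Consider the final values of $\tau,P,C,T$. The output consists of $k$ inliers, and its diversity $\ell$ satisfies $\ell\ge div(P)>\tau$. Let $S^*$ be an optimal solution. By P2, two points of $S^*$ are within $(1+\delta)\tau$ of the same point of $C$, so
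\[
\opt\le2(1+\delta)\tau\le2(1+\delta)\ell .
\]
Next, we claim that $\lambda\ell\ge\opt-2\eta\tau$. This is trivial if the right-hand side is not positive. If it is positive, map each point of $S^*$ to a closest point of $T$. By P3, the images are $k$ distinct points with diversity at least $\opt-2\eta\tau$, and the claim follows from the guarantee of ${\cal A}$. Therefore $\opt\le\lambda\ell+2\eta\tau\le(\lambda+2\eta)\ell$.

A call to \textsc{Filter} scans the $O(z+K)$ stored points a constant number of times and calls \textsc{Feed} at most once. After the pass, we find $Z$ by linear-time selection, call \textsc{Feed} $k-1$ times, run ${\cal A}$ on at most $M+k\le2M$ points, and compare two diversities in $O(k^2)$ time. The resource bounds follow from Lemma~\ref{lem-summary}.
\qed
\end{proof}

\begin{corollary}\label{cor-upper}
Let $g>0$, $\varepsilon\in(0,1]$ and $\varepsilon'=\varepsilon/(1+\varepsilon)$. The following ratios are attainable deterministically in one pass, without knowledge of $D$. Each bound applies both to the memory during the pass and to the worst-case update time.
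\begin{enumerate}
\item Ratio $(1+\varepsilon)\max\{2,1/g\}$ in every metric, with $O(z+(k/\varepsilon)\log(2/\varepsilon))$.
\item Ratio $2+\varepsilon$, with $O(z+(k/\varepsilon)\log(2/\varepsilon)+k(16/g)^D)$. The last term is absent if $g\ge1/2$.
\item Any ratio $\rho>1$ for which $\Phi\ge1$, with $O(z+k(64\Phi)^D)$.
\item Ratio $\lambda+\varepsilon'$ if $g\ge\varepsilon'/2$, with $O(z+k(64/\varepsilon')^D)$, and with no knowledge of $\alpha$ or $\beta$.
\end{enumerate}
In Items 1--3, the final computation fits in the same memory. It takes polynomial time in Items 1 and 2, and is an exhaustive search in Item 3.
\end{corollary}
\begin{proof}
For Items 1 and 2, let ${\cal A}$ be GMM, which uses linear space. For Item 1, take $\delta=\varepsilon$ and $\eta=1+\delta$. For Item 2, take $\delta=\varepsilon/2$, with $\eta=1+\delta$ if $g\ge1/2$ and $\eta=2g$ otherwise. For Item 3, take $\delta=1$ and $\eta=1/(2\Phi)$, and let ${\cal A}$ enumerate all $k$-subsets. Then $\lambda=1$, and (\ref{eq-phi}) gives $\eta/g\le\rho$ and $1+2\eta\le\rho$. For Item 4, take $\delta=1$ and $\eta=\varepsilon'/2\le g$.
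\qed
\end{proof}

Item 4 applies under the exact hypotheses of \cite[Theorem 4]{PPZ26}, and improves its ratio, memory and worst-case update time simultaneously.

\begin{remark}
The value $\beta/\alpha$ is used only in the final test, and it can be dispensed with if $\eta/g$ is replaced by $2\eta/g$ in Theorem~\ref{thm-main}. Let $v'$ be the largest key in $B\setminus Z$, let $r=\eta\tau$, and return $P$ early if and only if $v-v'\le r$. If $v-v'>r$, then (\ref{eq-keys}) shows that $\nu$ is larger on $Z$ than on $B\setminus Z$, so $Z=X_{out}$. If $v-v'\le r$, then $v\ge\alpha\opt$ and $v'\le\beta\opt+r$ (only outliers can have larger keys) give $2r\ge g\opt$.
\end{remark}

The filter does not use the gap at all, which has the following consequence.

\begin{corollary}\label{cor-two}
For every $g\ge0$ and $\varepsilon\in(0,1]$, and in every metric, a $(2+\varepsilon)$-approximate solution can be computed deterministically in two passes with memory $O(z+(k/\varepsilon)\log(2/\varepsilon))$.
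\end{corollary}
\begin{proof}
In the first pass, run the filter with $\delta=\varepsilon/2$ and $\eta=1+\delta$. In the second, compute $\nu(x)$ exactly for all $x\in B$. Since $X_{out}\subseteq B$, this identifies $X_{out}$. Feed $B\setminus X_{out}$ to the summary and return $P$. As in the proof of Theorem~\ref{thm-main}, $\opt\le2(1+\delta)\,div(P)$.
\qed
\end{proof}

\section{Lower bounds}\label{sec-lower}

Throughout this section, $k\ge3$, $z\ge1$, $\rho>1$, $\alpha>1$ and $0<\beta<\alpha$. The constants hidden by $\Omega(\cdot)$ are absolute. In each reduction, Alice runs the streaming algorithm on her points and sends its memory state to Bob, who appends his points and reads $\sigma_j$ from the output. We start with a bound that holds for every ratio.

\begin{lemma}\label{lem-line}
Every randomized one-pass $\rho$-approximation algorithm for $(\alpha,\beta)$-separated instances needs $\Omega(k+z)$ bits, even on a finite subset of the real line.
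\end{lemma}
\begin{proof}
Let $L=k-1+z$ and $\xi=\min\{\beta,1/(2\rho)\}$. For $e\in\{0,1\}$, define $t_i^e=3i+e$ if $1\le i<k$, and $t_i^e=6\alpha(2i+e)$ if $k\le i\le L$. Alice inserts $t_i^{\sigma_i}$ for every $i$, and also $t_i^{\sigma_i}+\xi$ for every $i<k$. Bob sets $j'=\max\{j,k\}$ and inserts $t_{j'}^0+\xi$ and $t_{j'}^1+\xi$.

The stream consists of the $k$ pairs $\{t_i^{\sigma_i},t_i^{\sigma_i}+\xi\}$ with $i\in\{1,\dots,k-1,j'\}$, and of $z$ other points. The paired points have $\nu=\xi\le\beta$ and the others have $\nu\ge6\alpha-\xi>5\alpha$, so the paired points are the inliers. Points of different pairs are more than $1$ apart. Any $k$ inliers include either a whole pair or one point from each of the first two pairs. Hence $1\le\opt\le5$, and the instance is $(\alpha,\beta)$-separated. Since $\xi<\opt/\rho$, a $\rho$-approximate solution takes one point from each pair, and so reveals $\sigma_j$.
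\qed
\end{proof}

Now assume $\Phi>1$, and fix an integer $D\ge6$. The hard instances have $k-1$ clusters of diameter less than $\opt/\rho$, so a good solution must use one of two points inserted by Bob. Which one is usable depends on a single point of a single cluster.

Let $H=\lceil\log\Phi\rceil\ge1$, so that $2^{H-1}<\Phi\le2^H$. We choose lengths $s$, $a$, $c$ and $w=2^{H-1}s$ according to which term attains the maximum in (\ref{eq-phi}).
\begin{description}
\item[Case A: $\rho g\le\rho-1$.] Let $s=g$, $a=\alpha$ and $c=\beta$. Then $w<\Phi g=1/\rho$ and $\beta>1-g\ge1/\rho$.
\item[Case B: $\rho g>\rho-1$.] Let $s=1/(2^{H-1}+1)$, $a=w=1-s$ and $c=1$. Then $w<\Phi/(\Phi+1)=1/\rho$.
\end{description}
In both cases,
\begin{equation}\label{eq-lengths}
|a-c|=s,\qquad s\le w\le\min\{a,c\},\qquad w<1/\rho<1 .
\end{equation}

The metric space is built in four steps.
\begin{enumerate}
\item $Q$ is the set of strings of length $H$ whose first symbol has $2^{D-4}$ possible values and whose other symbols have $2^D$. Two strings with longest common prefix of length $i<H$ are at distance $w2^{-i}$. This is an ultrametric with $2^{HD-4}\ge4$ points and nonzero distances in $[s,w]$.
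\item $W$ consists of copies of $Q$, called \emph{columns} and numbered from $1$ to $k-1+z\lceil\alpha\rceil$. Points in different columns $i$ and $i'$ are at distance $|i-i'|$. Since $w<1$, this defines a metric $d_W$.
\item $V=W\times\{0,1,2\}$ consists of three \emph{layers}, with
\[
d((p,e),(p',e'))=\begin{cases}
d_W(p,p')&\text{if }e=e',\\
c&\text{if }e\ne e'\text{ and }p=p',\\
\max\{a,d_W(p,p')\}&\text{if }e\ne e'\text{ and }p\ne p'.
\end{cases}
\]
Pairs of the second kind are called \emph{vertical}. The column of $(p,e)$ is that of $p$.
\item $U$ is obtained by replacing each point of $V$ with two \emph{twins} at distance $\xi=s\min\{\beta,1/2\}$. All other distances are inherited from $V$.
\end{enumerate}

\begin{lemma}\label{lem-space}
$U$ is a metric space of doubling dimension at most $D$.
\end{lemma}
\begin{proof}
We first check the triangle inequality in $V$. Except on vertical pairs, $d$ agrees with the maximum of $d_W$ and of $a$ times the discrete metric on the layers, which is a metric. A triangle with two vertical sides is equilateral. Consider then a triangle with exactly one vertical side, with vertices $(p,e)$, $(p,e')$ and $(p',e'')$, and let $t=d_W(p,p')\ge s$. Its sides are $c$, $A=\max\{a,t\}$ and some $A'\in\{t,A\}$. By (\ref{eq-lengths}), $c\le a+s\le A+A'$ and $0\le A-A'\le a-s\le c$, as required. All nonzero distances in $V$ are at least $s>\xi$, so $U$ is also a metric space.

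Next, we cover any ball of $V$ of radius $r$ with at most $2^D$ sets of diameter at most $r/2$. Call \emph{block} the copy of $Q$ in a given column and layer. Distinct blocks are at distance at least $w$, and columns $i$ and $i'$ are at distance at least $|i-i'|$.
\begin{itemize}
\item If $r<w$, the ball lies in one block. It is a single point, or it consists of the strings with a given prefix of some length $i<H$ with $w2^{-i}\le r$. In the latter case, split it according to the next symbol.
\item If $w\le r<2$, the ball meets at most $9$ blocks. Splitting each according to the first symbol gives at most $9\cdot2^{D-4}\le2^D$ sets of diameter at most $w/2$.
\item If $r\ge2$, the column numbers in the ball lie in $4$ intervals of length $r/2$. Each interval and each layer determine a set of diameter at most $\max\{r/2,w\}=r/2$. This gives $12\le2^D$ sets.
\end{itemize}
Finally, a ball of $U$ of radius $r<s$ has at most two points. For $r\ge s$, we have $\xi\le r/2$, so the sets above still have diameter at most $r/2$ once their points are replaced by twins.
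\qed
\end{proof}

\begin{theorem}\label{thm-lower}
Let $\Phi>1$ and let $D\ge6$ be an integer. Every randomized one-pass $\rho$-approximation algorithm for $(\alpha,\beta)$-separated instances in spaces of doubling dimension at most $D$ needs
\[
\Omega\left(z+k\max\{2,\Phi\}^D\right)
\]
bits of memory.
\end{theorem}
\begin{proof}
The term $z$ follows from Lemma~\ref{lem-line}, since subsets of the line have doubling dimension at most $2$. For the other term, we work in $U$. Split each of the first $k-1$ columns of $W$ into pairs, and number all these pairs $\{p_i^0,p_i^1\}$, for $1\le i\le L$. Here
\[
L=(k-1)2^{HD-5}\ge(k-1)\max\{2,\Phi\}^D/32 .
\]
Also fix $z$ \emph{remote} points of $U$, one in layer $0$ of each column $k-1+t\lceil\alpha\rceil$, for $1\le t\le z$. In the streams below, each remote point is at distance at least $\alpha$ from every other point.

Alice inserts both twins of $(p_i^{\sigma_i},0)$, for every $i$. All her points thus have $\nu=\xi\le\beta$, and two of them in the same column are within distance $w$. Bob uses the points $x^0=(p_j^0,1)$ and $x^1=(p_j^1,2)$ of $V$. Let $y=(p_j^{\sigma_j},0)$. Among the points of $V$ used by the two players, the only vertical pair is $\{x^{\sigma_j},y\}$. We show that, in both cases, the instance is $(\alpha,\beta)$-separated, and every $\rho$-approximate solution contains a twin of $x^{\sigma_j}$ and no twin of $x^{1-\sigma_j}$.

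\smallskip\noindent
\emph{Case A.} Bob inserts one twin of $x^0$ and one twin of $x^1$, which we denote by the same names, and $z-1$ remote points. We have $\nu(x^{\sigma_j})=c=\beta$ and $\nu(x^{1-\sigma_j})\ge a=\alpha$. Hence the outliers are $x^{1-\sigma_j}$ and the remote points.

A set of $k$ inliers with diversity above $w$ contains at most one of Alice's points from each column. It must therefore contain exactly one from each of the $k-1\ge2$ columns, together with $x^{\sigma_j}$. Its points from Alice in columns $1$ and $2$ are at distance $1$, so $\opt\le1$. Conversely, each column contains at least two pairs, so we can pick one of Alice's points per column while avoiding the twins of $y$. These points are at distance at least $1$ from each other and at least $\alpha>1$ from $x^{\sigma_j}$. Thus $\opt=1$ and the instance is separated. Since $1/\rho>w$, every $\rho$-approximate solution contains $x^{\sigma_j}$, and it cannot contain the outlier $x^{1-\sigma_j}$.

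\smallskip\noindent
\emph{Case B.} Bob inserts both twins of $x^0$, both twins of $x^1$, and all $z$ remote points. Every non-remote point has $\nu=\xi\le\beta$, so the outliers are the remote points.

Since $a=w$, two inliers in the same column are within distance $w$, unless one is a twin of $x^{\sigma_j}$ and the other a twin of $y$, in which case their distance is $c=1$. Any $k$ inliers include two in the same column, so $\opt\le1$. Equality is attained by a twin of $x^{\sigma_j}$, a twin of $y$, and one of Alice's points from each of the other $k-2$ columns. Thus the instance is separated. Since $1/\rho>w$, every $\rho$-approximate solution contains a twin of $x^{\sigma_j}$. It contains no twin of $x^{1-\sigma_j}$, because $d(x^0,x^1)=w$.

\smallskip
In both cases Bob recovers $\sigma_j$ with probability at least $2/3$, so the memory state has $\Omega(L)$ bits.
\qed
\end{proof}

\begin{corollary}\label{cor-linear}
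Fix $k\ge3$, $z\ge1$, $\alpha>1$ and $\rho>1$. In each of the following settings, a randomized one-pass $\rho$-approximation algorithm needs $\Omega(n)$ bits, for infinitely many $n$:
\begin{enumerate}
\item $(\alpha,\beta)$-separated instances in general metrics, with $g>0$ and $\rho<\max\{2,1/g\}$;
\item $(\alpha,\alpha)$-separated instances in doubling dimension at most $6$.
\end{enumerate}
\end{corollary}
\begin{proof}
The streams over $U$ in the proof of Theorem~\ref{thm-lower} have length $2L\le n\le2L+z+4$ and require $\Omega(L)$ bits. In the first setting $\Phi>1$, and we let $D$ grow. In the second, fix $D=6$ and let $\beta$ increase to $\alpha$, so that $\Phi$ and $L$ grow without bound. The claim follows because an $(\alpha,\beta)$-separated instance is also $(\alpha,\alpha)$-separated.
\qed
\end{proof}

By Corollaries~\ref{cor-upper}(1) and~\ref{cor-linear}(1), the infimum of the ratios attainable in one pass with sublinear memory in general metrics is exactly $\max\{2,1/(\alpha-\beta)\}$. Below this threshold, Corollary~\ref{cor-upper}(3) and Theorem~\ref{thm-lower} show that the memory is $z+k\cdot\Theta(\Phi)^D$, up to constant factors and the word length. Finally, Corollaries~\ref{cor-two} and~\ref{cor-linear}(2) show that under the original assumption of \cite{Amagata23}, two passes are necessary and sufficient for a constant ratio in sublinear memory.

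\end{document}
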